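\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Line segments in minimizers of Newton's problem]{Line Segments in the Minimizers of Newton's Resistance Problem in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lachand-Robert and Peletier showed that a minimizer of Newton's resistance among convex functions of two variables is nowhere strictly convex, and Plakhov showed that it is ruled wherever it is $C^1$. We prove stronger statements in every dimension: the line segments of the graph cover positive measure in every open set, and the graph is ruled on every open set where the singular points have zero $(n-1)$-dimensional measure. We also extend the two original conclusions to all dimensions with no sign condition on the Hessian of the integrand. The $\Gamma$-regularization is applied to the Legendre transform, where no rate of convergence is needed.
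\end{abstract}

\maketitle

\section{Introduction}
In \cite{lrp}, Lachand-Robert and Peletier asked how degenerate a convex function must be if it minimizes
\begin{equation}\label{1}
\int_\Omega f(\nabla u)\,dx
\end{equation}
in the class
$$\mathcal{C}_M:=\{u:\Omega\to[0,M];\ u\ \text{convex}\}.$$
In this paper $\Omega\subset\R^n$ is bounded, open and convex, $n\ge2$, $M>0$, and $f\in C^2(\R^n)$ is non-negative. The model is Newton's problem of the body of least resistance,
\begin{equation}\label{newton}
f(p)=\frac1{1+|p|^2},
\end{equation}
for which minimizers exist \cite{bufk}. Wherever a minimizer of Newton's problem is $C^2$, the Legendre condition forces $\det d^2u=0$; see \cite{bfk} and \cite[Proposition 4]{lwz}. One therefore expects the graph to be made of line segments. The difficulty is to prove this without second derivatives, when the singular (that is, non-differentiability) points might be dense. The closest earlier results are the following.

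\begin{theorem}\label{old}
Let $n=2$ and let $u$ minimize \eqref{1} in $\mathcal C_M$.
\begin{enumerate}
\item[(a)] {\rm (Lachand-Robert and Peletier \cite{lrp}.)} If $d^2f$ has a negative eigenvalue everywhere and $f$ satisfies the technical assumptions of \cite{lrp}, then $u$ is strictly convex on no open set.
\item[(b)] {\rm (Plakhov \cite{p2}, following \cite{p1}.)} If the smallest eigenvalue of $d^2f$ vanishes only on a nowhere dense set, then the epigraph of $u$ has no extreme point over an open set on which $u$ is $C^1$.
\end{enumerate}
\end{theorem}

Both statements concern two variables. The first gives a dense family of segments, which could still be a null set, and the second does not allow a single singular point.

The proof of (a) replaces a perturbation $u+\epsilon h$ by its $\Gamma$-regularization $(u+\epsilon h)^{**}$, the largest convex function below it. For strictly convex $u$ the error is $o(\epsilon)$. This is enough for a first variation, but not for a second one. Lachand-Robert and Peletier hoped for $O(\epsilon^2)$, and Liu \cite{liu} showed that $o(\epsilon)$ cannot be improved.

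To state what can nevertheless be proved, we need two notions.

\begin{definition}
A \textbf{segment of} $u$ is a non-degenerate line segment on which $u$ is affine. A segment $[p,q]$ with $p\neq q$ is a \textbf{bitangent} of $f$ if
$$\nabla f(p)\cdot(q-p)=\nabla f(q)\cdot(q-p)=f(q)-f(p).$$
We say that $f$ has \textbf{no short bitangents} if every point of $\R^n$ has a neighbourhood containing no bitangent.
\end{definition}

These equalities are the Weierstrass--Erdmann corner conditions. Newton's integrand has no bitangents at all: on a line it equals $1/(c+s^2)$, and the non-zero polynomial $1-(c+s^2)(\alpha+\beta s)$ cannot have two double roots. Its Hessian at $p$ is negative definite on $p^\perp$. So all the results below apply to \eqref{newton}, for every $n$, $\Omega$ and $M$.

Theorem \ref{main} shows that the segments of a minimizer cover positive Lebesgue measure in every open set. It also shows that an $\HH^{n-1}$-null singular set does not prevent the graph from being ruled. For Newton's problem this strengthens both parts of Theorem \ref{old} already when $n=2$. Theorem \ref{general} gives the original two conclusions in every dimension, with no assumption on the signs of the eigenvalues of $d^2f$. We do not prove that the segments cover almost every point.

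We work with the Legendre transform $w=u^*$, as Lokutsievskiy and Zelikin did in \cite{lz}. In terms of $w$ the functional is a polynomial of degree $n$. The $\Gamma$-regularization is then needed only for the first variation, and the higher order terms are computed exactly. The first variation can fail to vanish only because of the ridges of $u$, that is, its singularities of codimension one. We show that these ridges emit transversal segments, and that such segments sweep out positive volume.

\section{Main Results}
Throughout this section $u$ minimizes \eqref{1} in $\mathcal C_M$, and $\omega\subset\Omega$ is a non-empty open set. A point is \emph{regular} if $u$ is differentiable there.

\begin{theorem}\label{main}
Assume that $d^2f$ has at least $n-1$ negative eigenvalues at every point.
\begin{enumerate}
\item[(a)] If $f$ has no short bitangents, then the points of $\omega$ that lie on segments of $u$ form a set of positive Lebesgue measure.
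\item[(b)] If the singular points of $u$ in $\omega$ form an $\HH^{n-1}$-null set, then every $x\in\omega$ with $u(x)>0$ lies on a segment of $u$ that reaches $\partial\omega$. Moreover, the gradients of $u$ at the regular points of $\omega$ form a Lebesgue null set.
\end{enumerate}
\end{theorem}

\noindent{\it Proof}: We fix notation and then prove five claims. The first four do not use the hypothesis on $d^2f$. For symmetric matrices we write $A:B=\tr(AB)$ and $A[\xi]=A\xi\cdot\xi$.

Extend $u$ to $\bar\Omega$ as a lower semicontinuous convex function, put $u=+\infty$ outside $\bar\Omega$, and let
$$w(p)=\max_x\{p\cdot x-u(x)\},\qquad H(p)=\max_{x\in\bar\Omega}p\cdot x .$$
Then $p\in\partial u(x)$ if and only if $x\in\partial w(p)$, and $u$ is affine on each of the compact convex sets $\partial w(p)$. The non-empty sets $\partial u(x)$ are the contact sets of $w$ with its supporting affine functions. We call them the \emph{faces} of $w$.

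For a convex $v:\R^n\to\R$, let $\mu_v(E)=|\partial v(E)|$ be its Monge--Amp\`ere measure. It depends locally on $v$, and it is weakly continuous under locally uniform convergence \cite[Chapter 1]{g}. Call $v$ \emph{admissible} if $H-M\le v\le H$. The admissible functions are exactly the Legendre transforms of the elements of $\mathcal C_M$, and $\mu_v$ is the image of $dx|_\Omega$ under $\nabla v^*$. Hence $w$ minimizes
$$G(v)=\int f\,d\mu_v$$
among admissible functions, and $G(w)<\infty$.

Since $\det(A+\xi\otimes\xi)=\det A+(\cof A)[\xi]$, the formula
$$W_v[\xi]=\mu_{v+\frac12(\xi\cdot p)^2}-\mu_v$$
defines a positive semidefinite matrix of Radon measures $W_v$. It is local and weakly continuous in $v$, and it equals $\cof d^2v\,dp$ when $v$ is smooth. Put
$$\nu_v=d^2f:W_v .$$
If $v$ and $v+g$ are admissible, $G(v)<\infty$ and $g$ has compact support, then
\begin{equation}\label{var}
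G(v+g)-G(v)=\int_0^1\!\!\int g\,d\nu_{v+tg}\,dt .
\end{equation}
Indeed, the left side is $\int f\,d(\mu_{v+g}-\mu_v)$. For smooth convex functions the identity follows from two integrations by parts, because $\cof d^2v$ is divergence free. The general case follows by mollification. In particular,
\begin{equation}\label{first}
\int g\,d\nu_w\ge0\quad\text{whenever $w+g$ is admissible and $g$ has compact support.}
\end{equation}

Let $J=\{x\in\R^n;\ \dim\partial u(x)=1\}$, and for $x\in J$ let $e(x)$ be a unit vector parallel to $\partial u(x)$. The first claim does not use minimality: it holds for any convex $w:\R^n\to\R$, with $u=w^*$.

\begin{claim}\label{structure}
There is a measure $W^0$, concentrated on the one-point faces of $w$, such that
$$W_w=W^0+\int_J e(x)\otimes e(x)\ \HH^1|_{\partial u(x)}\ d\HH^{n-1}(x).$$
\end{claim}

\begin{proof}
It suffices to prove this in an open ball $B$. Adding $\dist(\cdot,B)^2$ to $w$ changes neither side in $B$, so we may assume that $u$ and $w$ are both finite on $\R^n$.

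We use the following standard facts; see \cite{aa} and \cite[Section 3.7]{afp}. The map $\nabla u$ is locally $BV$, so the measure $D^2u$ vanishes on $\HH^{n-1}$-null sets, and $\{\dim\partial u\ge2\}$ is such a set. The set $J$ is countably $(n-1)$-rectifiable. At $x\in J$, the map $\nabla u$ jumps between the endpoints $p_\pm$ of $\partial u(x)$, with normal $e=(p_+-p_-)/|p_+-p_-|$. For $\varphi\in C^1(\R^n)$ we have
\begin{equation}\label{jump}
D(\varphi\circ\nabla u)|_J=\big(\varphi(p_+)-\varphi(p_-)\big)\,e\ \HH^{n-1}|_J .
\end{equation}

Take smooth uniformly convex functions $u_j\to u$. Then $u_j^*\to w$ locally uniformly. Let $\Theta_j$ be the image of $d^2u_j\,dx$ under $x\mapsto(x,\nabla u_j(x))$. By a change of variables its $p$-marginal is $\cof d^2u_j^*\,dp$. Both $\nabla u_j$ and $\nabla u_j^*$ are locally uniformly bounded. So a subsequence of $\Theta_j$ converges to a positive semidefinite measure $\Theta$ on the graph of $\partial u$, with marginals $D^2u$ and $W_w$. Passing to the limit in the chain rule shows that the $x$-marginal of $\Theta\nabla\varphi(p)$ is $D(\varphi\circ\nabla u)$.

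The part of $\Theta$ over the regular points gives $W^0$, and the part over $\{\dim\partial u\ge2\}$ vanishes. Over $J$, disintegrate $\Theta=\Theta_x\,d\HH^{n-1}(x)$. The total mass of $\Theta_x$ is $|p_+-p_-|\,e\otimes e$. By positivity, $\Theta_x=e\otimes e\ \theta_x$ for a scalar measure $\theta_x$ on $\partial u(x)$. By \eqref{jump}, for almost every $x$ we have $\int\partial_e\varphi\,d\theta_x=\varphi(p_+)-\varphi(p_-)$ for all polynomials $\varphi$. Thus $\theta_x$ is the length measure.
\end{proof}

We now return to the minimizer and consider the open set
$$Q=Q(w)=\{p;\ \partial w(p)\subset\Omega,\ w(p)<H(p)\}.$$
On $Q$ we also have $w>H-M$, because a point $x\in\partial\Omega$ with $p\cdot x=H(p)$ does not attain the maximum defining $w(p)$. Note that $w(p)<H(p)$ whenever $p\in\partial u(x)$ and $u(x)>0$.

The next claim is the $o(\epsilon)$ lemma of \cite{lrp}, applied to $w$ one face at a time.

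\begin{claim}\label{gamma}
For every compact $L\subset Q$ there is a ball $L'$ with the following property. Given a continuous $h$ supported in $L$, there is a Borel function $g$ supported in $L'$ such that $|g|\le\max|h|$, $\int g\,d\nu_w\ge0$, and $g=h$ on every face on which $h$ is affine.

Consequently, if $P\subset Q$ is open and $\partial u(x)\cap P=\emptyset$ for $\HH^{n-1}$-almost every $x\in J$, then $\nu_w=0$ in $P$.
\end{claim}

\begin{proof}
For small $t>0$ we have $H-M\le w+th\le H$. As $H-M$ is convex, $w_t=(w+th)^{**}$ is admissible. The functions $g_t=(w_t-w)/t$ satisfy $-\max|h|\le g_t\le h$. Since $w_t$ is concave in $t$, they increase to a limit $g$ as $t\searrow0$.

Let $X\subset\Omega$ be a compact neighbourhood of $\partial w(L)$. By lower semicontinuity, $u(x)+w(p)-p\cdot x$ has a positive lower bound for $x\notin X$ and $p\in L$. Hence $w_t^*=u$ outside $X$ for small $t$. Both functions take values in $[0,M]$ on $\bar\Omega$. So if $|p|>M/\dist(X,\partial\Omega)$, the maxima defining $w(p)$ and $w_t(p)$ are attained outside $X$, and $g_t(p)=0$. This gives $L'$. Now \eqref{first} and dominated convergence yield $\int g\,d\nu_w\ge0$.

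Suppose that $h$ equals an affine function $a$ on the face $\partial u(x)$. Let $\ell(p)=p\cdot x-u(x)$ and $\epsilon>0$. We show that, for small $t$,
$$w+th\ge\ell+t(a-\epsilon)\quad\text{on }\R^n.$$
If the face misses $L$, we may take $a=0$, and $w-\ell$ has a positive minimum on $L$. If the face meets $L$, then $x\in\Omega$. In that case $w-\ell\ge c(1+|p|)$ outside the neighbourhood $\{h>a-\epsilon\}$ of the face, for some $c>0$. The inequality follows in both cases. It gives $g_t\ge h-\epsilon$ on the face, so $g=h$ there.

For the last assertion let $h\in C_c(P)$. Claim \ref{structure} gives $\int h\,d\nu_w=\int g\,d\nu_w\ge0$, and the same holds for $-h$.
\end{proof}

Call $x\in J$ \emph{attached} if there are $p\in\partial u(x)$ and $y\in\partial w(p)$ with $e(x)\cdot(y-x)\ne0$. Geometrically, a segment of $u$ leaves the ridge transversally at $x$. This is a Borel condition, since $\partial w$ is upper semicontinuous. For an open set $P\subset Q$ let
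$$J_P=\{x\in J;\ \partial u(x)\subset P\}\subset\Omega .$$

\begin{claim}\label{attached}
If the open set $P\subset Q$ contains no bitangent of $f$, then $\HH^{n-1}$-almost every point of $J_P$ is attached.
\end{claim}

\begin{proof}
For an affine function $a$ put
$$I_a(x)=\int_{\partial u(x)}a\ d^2f[e(x)]\,d\HH^1 .$$
Integration by parts shows that $I_a(x)$ vanishes for all $a$ only if $\partial u(x)$ is a bitangent. So if the claim fails, there are $a\in\{\pm1,\pm p_1,\dots,\pm p_n\}$ and a compact set $K\subset J_P$ of unattached points with $\HH^{n-1}(K)>0$ and $I_a<0$ on $K$. Let $\Sigma=\partial u(K)$, a compact subset of $P$.

Suppose that a face $\partial u(y)$ contains a point $p\in\partial u(x)$, where $x\in K$. Then $e(x)\cdot(y-x)=0$. So for every $q$ on the line $p+\R e(x)$,
$$u(y)-u(x)=p\cdot(y-x)=q\cdot(y-x).$$
Thus $\partial u(y)$ meets this line exactly in $\partial u(x)$. It follows that each face of dimension at most one is either disjoint from $\Sigma$ or equal to $\partial u(x)$ for some $x\in K$.

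Apply Claim \ref{gamma} to $h_j=a\,(1-j\dist(\cdot,\Sigma))_+$ for large $j$. The resulting functions $g_j$ are uniformly bounded and supported in a fixed ball. On each face of dimension at most one they eventually equal $a\mathbf 1_\Sigma$. By Claim \ref{structure},
$$0\le\lim_j\int g_j\,d\nu_w=\int_{J\cap\partial w(\Sigma)}I_a\,d\HH^{n-1}.$$
But $I_a$ depends only on the face, so it is negative on all of $J\cap\partial w(\Sigma)\supset K$. This is a contradiction.
\end{proof}

\begin{claim}\label{volume}
Let $P\subset Q$ be open, and suppose that the attached points of $J_P$ have positive $\HH^{n-1}$-measure. Then the segments of $u$ cover a subset of $\partial w(P)$ of positive Lebesgue measure.
\end{claim}

\begin{proof}
Let $x\in J_P$ be attached through $p$ and $y$, and orient $e(x)$ so that $e(x)\cdot(y-x)>0$. Monotonicity gives $(p-q)\cdot(y-x)\ge0$ for all $q\in\partial u(x)$, so $p$ is the forward endpoint $p_+(x)$ of $\partial u(x)$.

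We use a countable decomposition (by balls with rational centres and radii) and Lusin's theorem. This gives closed balls $X$ and $Y=X+b$ in $\Omega$, of radius $\delta$, and a compact set $K\subset J_P\cap\operatorname{int}X$ with $0<\HH^{n-1}(K)<\infty$, such that $p_\pm$ are continuous on $K$ and
$$e(x)\cdot b\ge4\delta,\qquad \partial w(p_+(x))\cap Y\ne\emptyset\qquad(x\in K).$$
Let $\Sigma=p_+(K)$. For $p\in\Sigma$, the convex set $\partial w(p)$ meets the two disjoint balls $X$ and $Y$, so it is a union of segments of $u$. It suffices to show that $|\partial w(\Sigma)|>0$.

Put
$$\phi_X(p)=\max_{x\in X}\{p\cdot x-u(x)\},\qquad\phi_Y(p)=\max_{y\in Y}\{p\cdot y-u(y)\},\qquad z=\phi_X-\phi_Y .$$
For $s>0$ take a smooth convex $\gamma_s$ with $\gamma_s=0$ on $(-\infty,0]$ and $\gamma_s'=1$ on $[s,\infty)$. Let
$$v_s=\phi_Y+\gamma_s(z),\qquad \kappa_s=(\gamma_s')^{n-1}\gamma_s''.$$
Then $\kappa_s\ge0$ is supported in $[0,s]$ and has integral $1/n$.

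Replace $\phi_X,\phi_Y$ for a moment by mollifications. Their gradients lie in $X$ and $Y$, so $|\nabla z+b|\le2\delta$. Also
$$d^2v_s\ge\gamma_s'(z)\,d^2\phi_X+\gamma_s''(z)\,\nabla z\otimes\nabla z .$$
Thus $v_s$ is convex and $\det d^2v_s\ge\kappa_s(z)(\cof d^2\phi_X)[\nabla z]$. For $A\ge0$ we have $A[\nabla z]\ge\frac12A[b]-4\delta^2\tr A$. Removing the mollification, we obtain
\begin{equation}\label{lower}
\mu_{v_s}\ge\kappa_s(z)\big(\tfrac12W_{\phi_X}[b]-4\delta^2\tr W_{\phi_X}\big).
\end{equation}

The segments $\partial u(x)$, $x\in K$, are faces of $\phi_X$. Let $E$ be the union of their relative interiors. A face of $\phi_X$ that meets $E$ contains one of these segments. So by Claim \ref{structure}, $W_{\phi_X}|_E$ is a superposition of measures $e\otimes e\,\HH^1$ with $e\cdot b\ge4\delta$. Restricting \eqref{lower} to $E$ gives
$$\mu_{v_s}|_E\ge4\delta^2\kappa_s(z)\int_K\HH^1|_{\partial u(x)}\,d\HH^{n-1}(x).$$

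Along $\partial u(x)$, the Lipschitz function $\tau\mapsto z(p_+(x)-\tau e(x))$ vanishes at $\tau=0$. Its derivative has the form $e(x)\cdot(y-x)$ with $y\in Y$, so it lies in $[2\delta,|b|+2\delta]$. Hence, for $s<2\delta\min_K|p_+-p_-|$,
$$\mu_{v_s}\Big(\Big\{\dist(\cdot,\Sigma)\le\frac{s}{2\delta}\Big\}\Big)\ge\frac{4\delta^2\,\HH^{n-1}(K)}{n(|b|+2\delta)}.$$
As $s\searrow0$, $v_s$ converges uniformly to $v=\max\{\phi_X,\phi_Y\}$. Since $\Sigma$ is compact, weak convergence gives $\mu_v(\Sigma)>0$. Finally, $v\le w$ with equality on $\Sigma$, so $\partial v(\Sigma)\subset\partial w(\Sigma)$.
\end{proof}

We next describe the competitors. Let $x_0$ be a regular point with $p_0=\nabla u(x_0)\in Q$, and let $P$ be an open ball centred at $p_0$ with $\bar P\subset Q$. Put $\ell_0(p)=p\cdot x_0-u(x_0)$. The function $w-\ell_0\ge0$ vanishes only at $p_0$, so there is $\eta>0$ with
$$w>\ell_0+2\eta\ \text{ on }\partial P,\qquad w+2\eta<H\ \text{ on }\bar P.$$
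A \emph{cap} is a convex $\psi:\R^n\to\R$ with $\ell_0<\psi<\ell_0+2\eta$ on $\bar P$. Given a cap, define
\begin{equation}\label{cap}
w_\psi=\max\{w,\psi\}\ \text{ in }P,\qquad w_\psi=w\ \text{ outside }P .
\end{equation}
This function equals $w$ near $\partial P$, so it is convex. It is admissible, and $w_\psi(p_0)>w(p_0)$. For a positive definite matrix $B$ and small $\epsilon>0$, an example of a cap is
\begin{equation}\label{quad}
\psi(p)=\ell_0(p)+\eta+\tfrac\epsilon2B[p].
\end{equation}

\begin{claim}\label{nonzero}
Let $x_0$ be regular, let $p_0=\nabla u(x_0)\in Q$, and suppose that $d^2f(p_0)$ has at least $n-1$ negative eigenvalues. Then $\nu_w$ does not vanish in any neighbourhood of $p_0$.
\end{claim}

\begin{proof}
Choose $B>0$ so that any two eigenvalues of $F=B^{-1/2}\,d^2f\,B^{-1/2}$ have negative sum at $p_0$. It suffices to take $B$ large on a top eigenvector of $d^2f(p_0)$ and equal to the identity on its orthogonal complement. If the claim fails, take $P$ so small that this property holds on $\bar P$ and $\nu_w=0$ in $P$.

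There is $c>0$ such that, on $P$,
\begin{equation}\label{alg}
d^2f:\cof(A+\epsilon B)\le d^2f:\cof A-c\,\epsilon^{n-1}\qquad\text{for all }A\ge0,\ \epsilon>0 .
\end{equation}
To see this, recall that $d^2f:\cof A=\frac{d}{ds}\det(A+s\,d^2f)|_{s=0}$. In an orthonormal basis in which $B^{-1/2}AB^{-1/2}=\operatorname{diag}(a_1,\dots,a_n)$, the left side of \eqref{alg} is $\det B$ times
$$\sum_iF_{ii}\prod_{j\ne i}(a_j+\epsilon)=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\epsilon^{|I|-1}\Big(\sum_{i\in I}F_{ii}\Big)\prod_{j\notin I}a_j .$$
The terms with $|I|=1$ give $d^2f:\cof A$. The others are non-positive, because $F_{ii}+F_{jj}$ is at most the sum of the two largest eigenvalues of $F$ when $i\ne j$. The term with $|I|=n$ is $\epsilon^{n-1}\tr F$. This proves \eqref{alg}.

Take the cap \eqref{quad} and let $g=w_\psi-w\ge0$. On the open set $\{g>0\}$ we have $w+tg=(1-t)w+t\psi$. By \eqref{alg} and mollification, on this set
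$$\nu_{w+tg}\le(1-t)^{n-1}\nu_w-c(t\epsilon)^{n-1}dp=-c(t\epsilon)^{n-1}dp .$$
Then \eqref{var} gives $G(w_\psi)<G(w)$, contradicting minimality.
\end{proof}

We can now prove (a). The set $Z$ of points of $\omega$ lying on segments of $u$ is $\sigma$-compact. Suppose that $|Z|=0$. The convex set $\{u=0\}$ has at most one point in $\omega\setminus Z$, so there is a regular $x_0\in\omega\setminus Z$ with $u(x_0)>0$. For $p_0=\nabla u(x_0)$ we have $\partial w(p_0)=\{x_0\}$, and so $p_0\in Q$. By upper semicontinuity of $\partial w$ and $\partial u$, there are open balls $P\Subset P'\subset Q$ centred at $p_0$ such that
\begin{equation}\label{balls}
\partial w(P')\subset\omega,\quad P'\text{ contains no bitangent},\quad\text{every face meeting }P\text{ lies in }P'.
\end{equation}
Claims \ref{attached} and \ref{volume} give $\HH^{n-1}(J_{P'})=0$. By Claim \ref{gamma}, $\nu_w=0$ in $P$. This contradicts Claim \ref{nonzero}.

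For (b), let $x_0\in\omega$ be regular with $u(x_0)>0$, and let $p_0=\nabla u(x_0)$. Suppose that $\partial w(p_0)\subset\omega$. Then $\partial w(P)\subset\omega$ for some open ball $P\subset Q$ centred at $p_0$. Every $x\in J$ whose face meets $P$ is a singular point in $\omega$, so $\nu_w=0$ in $P$ by Claim \ref{gamma}. This again contradicts Claim \ref{nonzero}. Hence the convex set $\partial w(p_0)$ contains $x_0$ and a point of $\partial\omega$.

For a singular $x\in\omega$ with $u(x)>0$, approximate $x$ by regular points and use that the graph of $\partial w$ is closed. Finally, the gradient of $u$ at a regular point of $\omega$ is either $0$ or, as just shown, a point where $w$ is not differentiable. These points form a null set. \qed

\bigskip
When $d^2f$ has fewer negative eigenvalues, \eqref{alg} is not available. We replace it by an iteration that turns one minimizer into many. Its single step is a smooth $n$-dimensional form of Plakhov's nose stretching \cite{p1}, which for $n=2$ produces a family of minimizers from a $C^1$ extreme point. The smooth form can be repeated at the same place, and it eventually reaches every cap.

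\begin{theorem}\label{general}
With no assumption on the eigenvalues of $d^2f$, the following hold.
\begin{enumerate}
\item[(a)] If $f$ has no short bitangents, then $\omega$ contains a segment of $u$. Thus $u$ is strictly convex on no open set.
\item[(b)] If $f$ is affine on no open set and $u\in C^1(\omega)$, then every $x\in\omega$ with $u(x)>0$ lies on a segment of $u$ that reaches $\partial\omega$. Moreover, $\det d^2u=0$ in $\omega$ in the sense of Alexandrov, and the epigraph of $u$ has no extreme point over $\omega$.
\end{enumerate}
\end{theorem}

\noindent{\it Proof}: Suppose that (a), or the first assertion of (b), fails. Then there is a regular $x_0\in\omega$ with $u(x_0)>0$ and $\partial w(p_0)\subset\omega$, where $p_0=\nabla u(x_0)$. Choose open balls $P\Subset P'\subset Q$ centred at $p_0$ with $\partial w(P')\subset\omega$. In case (a) we have $\partial w(p_0)=\{x_0\}$, and we also require \eqref{balls}.

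Fix a cap $\psi$ on $P$. Let $\mathcal M$ be the set of minimizers $v$ of $G$ such that $w\le v\le w_\psi$, $P'\subset Q(v)$, and
\begin{itemize}
\item in case (a), $v$ is differentiable on $P'$ and every face of $v$ meeting $P$ lies in $P'$;
\item in case (b), every face of $v$ meeting $P$ is a single point.
\end{itemize}
Then $w\in\mathcal M$. Moreover,
\begin{equation}\label{zero}
\nu_v=0\ \text{ in }P\qquad\text{for every }v\in\mathcal M.
\end{equation}
In case (b) this is Claim \ref{gamma}, applied to $v$. In case (a), differentiability of $v$ means that no point of its set $J_{P'}$ is attached. So this set is null by Claim \ref{attached}, and Claim \ref{gamma} applies again.

Let $v\in\mathcal M$, and let $\ell\le\psi$ be an affine function such that $z=v-\ell$ is negative somewhere in $P$. Since $z>0$ on $\partial P$, the convex set $\{z\le0\}$ is a compact subset of $P$. Let $\gamma$ be smooth and convex, with $\gamma'>0$ and $\gamma(s)=s$ for $s\ge0$. We show that
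\begin{equation}\label{step}
\ell+\gamma(z)\in\mathcal M .
\end{equation}

For $0\le j\le n$ put
$$\gamma_j(s)=\int_0^s\gamma'(r)^j\,dr,\qquad v_j=\ell+\gamma_j(z).$$
Then $v_0=v$ and $v_1=\ell+\gamma(z)$. Each $v_j$ is convex, and $v\le v_j\le\max\{v,\ell\}\le w_\psi$. For smooth $z$ and any smooth $\beta$,
$$\det d^2(\beta\circ z)=(\beta')^n(z)\,\det d^2z+\tfrac1n\big((\beta')^n\big)'(z)\,(\cof d^2z)[\nabla z].$$
The right side is linear in the function $(\beta')^n$. For $\beta=(1-t)\gamma_0+t\gamma_n$, $0\le t\le1$, the binomial theorem gives
$$(\beta')^n=\sum_{j=0}^n\binom nj(1-t)^{n-j}t^j(\gamma_j')^n .$$
By mollification the Monge--Amp\`ere measures satisfy the same linear relation for our $z$. Therefore
$$G\big((1-t)v+tv_n\big)=\sum_{j=0}^n\binom nj(1-t)^{n-j}t^j\,G(v_j).$$
Differentiating at $t=0$ and using \eqref{var} and \eqref{zero}, we find
$$n\big(G(v_1)-G(v)\big)=\int(v_n-v)\,d\nu_v=0 .$$
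So $v_1$ is a minimizer.

We check the other conditions. The minimum of $z$ is attained in $P$, so $\nabla\ell\in\Omega$. Since $0<\gamma'\le1$, on $P'$ we have
$$\partial v_1=(1-\gamma'(z))\nabla\ell+\gamma'(z)\,\partial v\subset\Omega .$$
Also $v_1\le w_\psi<H$ on $P'$, and $v_1$ is differentiable wherever $v$ is. If $v_1$ is affine on a convex set, then $z=\gamma^{-1}(v_1-\ell)$ is both concave and convex there. Thus every face of $v_1$ lies in a face of $v$. This proves \eqref{step}.

We may choose $\gamma$ arbitrarily close to $s\mapsto s_+$, uniformly on $[\min z,\infty)$. So the uniform closure of $\mathcal M$ is stable under replacing $v$ by $\max\{v,\ell\}$ in $P$, for any affine $\ell\le\psi$. On $\bar P$, $\psi$ is a uniform limit of finite maxima of such $\ell$. Hence $w_\psi$ belongs to this closure. All these functions agree outside $P$, so weak continuity gives $G(w_\psi)=G(w)$. Thus \emph{$w_\psi$ is a minimizer for every cap $\psi$}.

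Apply this to the cap \eqref{quad}. On the neighbourhood $U=\{w<\ell_0+\eta\}\subset P$ of $p_0$, we have $w_\psi=\psi$. For $\varphi\in C_c^\infty(U)$ and small $s$, both functions $w_\psi\pm s\varphi$ are admissible. So \eqref{first}, applied to $w_\psi$, gives
$$d^2f:\cof B=0\quad\text{in }U .$$
As $B>0$ is arbitrary and $U$ does not depend on it, $f$ is affine on $U$. This contradicts the hypothesis in both cases.

In case (b) it follows, as in Theorem \ref{main}, that $|\nabla u(\omega)|=0$, which is the Alexandrov equation. An extreme point over $\omega$ would give an affine $\ell$ with $\emptyset\ne\{u<\ell\}\Subset\omega$. Then $\nabla u(\omega)$ would contain a neighbourhood of $\nabla\ell$, which is impossible. \qed

\bigskip
Neither hypothesis on $f$ in Theorem \ref{general} can simply be dropped. If $f$ vanishes near the origin, then $\epsilon|x|^2$ is a smooth, strictly convex minimizer for small $\epsilon$; compare \cite[Remark 2]{p2}. In (a) it is not even enough that $f$ be affine on no open set. Let $\chi\ge0$ be smooth, vanish exactly on a Cantor set $C\subset[0,\epsilon]$, and be affine on no interval. Let $f(p)=\sum_i\chi(p_i)$, and let $a$ be a primitive of a strictly increasing function with values in $C$. For small $\epsilon$ and a suitable constant $c$, the function $c+\sum_ia(x_i)$ belongs to $\mathcal C_M$, is strictly convex, and makes \eqref{1} equal to zero.

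\end{document}
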